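\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathrm{P}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Optimal dimension-free global super-linear convergence rates of proximal SR1 methods on non-smooth composite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Fadili and Ochs proved that a cubic regularized proximal SR1 method solves strongly convex composite problems at the global rate $(C/N^{1/2})^{N/2}$, where $C$ is at least the dimension times the condition number $\kappa$. Under the same assumptions, we give a proximal SR1 method whose rate is free of the dimension and has the optimal exponent. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\nabla^2f(x_*)/\mu-I$, where $x_*$ is the solution and $\mu$ is the strong convexity modulus. Whenever $s_j\le(D/j)^p$, the rate is $(c_pD/N)^{pN}$, after a warm-up of $\tilde O(\sqrt\kappa)$ steps. The case $p=1$ always applies, with $D$ given by the trace. The method knows neither $D$ nor $p$, evaluates one gradient per iteration, and has no line search or trust region. A second method, with an imaginary shift in the SR1 denominator, achieves the rate for a given pair $(D,p)$ when the initial Hessian error is indefinite. No deterministic first-order method improves the rate beyond the value of $c_p$, and the length of the warm-up cannot in general be reduced.
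\end{abstract}

\section{Introduction}

Quasi-Newton methods converge super-linearly while using only gradients. Explicit rates were first obtained near the solution \cite{RN1,RN2,JM,Ye}, and then globally for smooth problems \cite{JJM23,JJM24,R24}. For the sum $F=g+f$ of a non-smooth convex function and a smooth strongly convex function on $\R^n$, the main theorem of Wang, Fadili and Ochs \cite[Theorem~3.1]{WFO} gives subgradients with
\begin{equation}\label{eq:WFO}
\norm{F'(x_N)}\le\Big(\frac{C}{N^{1/2}}\Big)^{N/2}\norm{F'(x_0)},\qquad C=n(\kappa+2M).
\end{equation}
Here $\kappa$ is the condition number, and $M$, defined in \eqref{eq:M}, measures the initial distance to the solution. Faster global rates have since been found for smooth problems \cite{MP,KMT}. Like \eqref{eq:WFO}, they pay for learning the Hessian in all $n$ directions, unless a sparsity pattern is known.

This cost is often unnecessary. In regularized learning problems, including both test problems of \cite{WFO}, the Hessian is $\mu I$ plus a matrix whose trace is bounded in terms of the norms of the data alone. On a linear system with such a matrix, the conjugate gradient method (CG) converges super-linearly at a speed set by the decay of the eigenvalues, whatever the dimension \cite{Win,Nev}. The proof uses polynomials in a fixed matrix, and a non-smooth term destroys that structure. This leads to the question:
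\begin{center}
\emph{can a proximal quasi-Newton method attain the dimension-free super-linear rate of CG,\\ globally and for an arbitrary convex $g$?}
\end{center}

We show that it can for every polynomial decay of the eigenvalues. Only the Hessian \emph{at the solution} enters the rate. Table~\ref{tab} places the result among the known ones. Its simplest instance replaces the exponent $N/4$ of $1/N$ in \eqref{eq:WFO} by $N$, and the constant $C$ by a multiple of $\tr(\nabla^2f(x_*)-\mu I)/\mu$. The non-linearity $M$ affects only the warm-up, through a logarithm.

\begin{table}[htp]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Scheme & Rate & Governed by & $g\not\equiv0$ & Oracle use\\ \hline\hline
Cubic SR1 PQN \cite{WFO} & $(C^2/N)^{N/4}$ & $n$ & yes & 1 gradient\\ \hline
QNPE \cite{JJM23} & $(C/N)^{N/4}$ & Frobenius error & no & line search\\ \hline
BFGS \cite{JJM24,R24} & $(C/N)^{N/2}$ & log-det error & no & line search\\ \hline
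Rolling-probe QNPE \cite{MP} & $(C/N)^{N}$ & $n$ or sparsity & no & 3 gradients\\ \hline
Eigenpair BFGS \cite{KMT} & $e^{-N^2/C}$ & $n$ & no & Hessian products\\ \hline
Algorithm~\ref{alg1}, all $p>0$ & $(c_pD_p/N)^{pN}$ & spectrum at $x_*$ & yes & 1 gradient\\ \hline
Algorithm~\ref{alg2}, given $p$ & $(c_pD_p/N)^{pN}$ & spectrum at $x_*$ & yes & 1 gradient\\ \hline
\end{tabular}
\caption{Global super-linear rates, written for the (sub)gradient norm after the initial phase of each method. The constant $C$ differs between rows, $D_p$ is defined in \eqref{eq:Dp}, and $c_p$ depends only on $p$. Theorem~\ref{thm:lower} matches the last two rows.}
\label{tab}
\end{table}

Two changes to the approach of \cite{WFO} are responsible for the improvement. First, the metric approaches the Hessian from below, starting at $\mu I$, so that flat directions need not be learned. The objective may then increase, and stability comes from the minimum values of the models instead. Second, the potential function $\tr G$ is replaced by the determinant of a small Gram matrix of the normalized steps. It controls a product of errors rather than their sum, and so it detects any speed of eigenvalue decay.

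\section{Related Works}

\paragraph{Quasi-Newton methods.}
Correcting the metric to preserve its order with respect to the Hessian is an idea of Rodomanov and Nesterov \cite{RN1}, used for the classical SR1 method in \cite{Ye,WFO}. We use it with the opposite sign. The bounds in \cite{JM,JJM23,JJM24} avoid the dimension when the initial error is small in the Frobenius or log-determinant sense, but they do not go beyond $(C/N)^{N/2}$. Mokhtari and Patitucci \cite{MP} refresh Hessian columns by finite differences. Kumada, Marumo and Takeda \cite{KMT} update along extreme eigenvectors; their super-linear phase starts after $\tilde O(n+\kappa)$ iterations, and it is doubly exponential if the eigenvectors are exact. In fixed dimension, local doubly exponential convergence of secant methods is classical \cite{Gay}. \emph{Our concern is the range in which $N$ may be far smaller than $n$.}

\paragraph{Rates that depend on the spectrum.}
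Super-linear rates of Krylov methods for compact perturbations of the identity are treated by Winther \cite{Win} and Nevanlinna \cite{Nev}. For smooth problems they apply to the inner loop of Newton--CG. Griewank \cite{Gri} related the local super-linear convergence of secant methods in Hilbert space to the compactness of the initial error. Liu et al.\ \cite{Liu} use eigenvalue decay to improve accelerated complexity bounds for smooth problems. \emph{We know of no earlier work that obtains the sharp super-linear rate for composite problems.}

\paragraph{Determinants in convergence analysis.}
On a quadratic, SR1 from below is a Cholesky factorization in disguise. Bounding a product of pivots by a product of eigenvalues is familiar from pivoted Cholesky approximation \cite{HPS} and Gaussian process bandits \cite{SKKS}. We combine this device with the monotonicity of $\partial g$ and with a Hessian that varies along the iterations.

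\paragraph{Proximal methods.}
Our proximal step, its subgradient and Lemma~\ref{lem:step} are those of \cite{WFO}. As in that paper, proximal mappings in the current metric are taken to be computable; see \cite{BFO} for low-rank metrics. The warm-up is a standard accelerated proximal gradient scheme in the style of \cite{Nes,MS}.

\section{Problem Setup and Main Results}

This section states the problem, the algorithms and the results. The upper bounds are proved in Section~\ref{sec:conv} and the lower bounds in Appendix~\ref{app}.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\preceq$ for the Loewner order, and $\norm{u}_A^2=u^\top Au$. The transpose involves no conjugation, $\ii$ is the imaginary unit, and $\log_+t=\max\{0,\log t\}$. All $O(\cdot)$ constants are absolute unless a subscript says otherwise.

\subsection{Problem set up}
The problem and the hypotheses are those of \cite{WFO}:
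\[
\min_{x\in\R^n}F(x)\coloneqq g(x)+f(x).
\]
\begin{assum}\label{ass}
The function $g:\R^n\to\R\cup\{+\infty\}$ is proper, lower semi-continuous and convex. The function $f$ is twice differentiable, $0\prec\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, and $\nabla^2f$ is $L_H$-Lipschitz with $L_H>0$.
\end{assum}
Let $x_*$ be the minimizer, $F_*=F(x_*)$, $H_*=\nabla^2f(x_*)$ and $\kappa=L/\mu$. An \emph{initialization} is any point $z_0$ together with a subgradient $F'(z_0)\in\partial F(z_0)$. We set
\begin{equation}\label{eq:M}
C_0\coloneqq\sqrt{\frac{2(F(z_0)-F_*)}{\mu}},\qquad M\coloneqq\frac{L_HC_0}{\mu},\qquad \vartheta(x)\coloneqq\frac{4L_H\norm{F'(x)}}{\mu^2}.
\end{equation}
Both algorithms use a symmetric initial metric $B$ with $\mu I\preceq B\preceq LI$; the default is $B=\mu I$. Let $s_1\ge\dots\ge s_n$ be the singular values of
\[
K\coloneqq(H_*-B)/\mu .
\]
Put $s_j=0$ for $j>n$ and $s_0=\max\{1,s_1\}$, so that $s_j\le\kappa$ for all $j\ge0$. For $p>0$ define the effective dimension
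\begin{equation}\label{eq:Dp}
D_p\coloneqq\min\{D\ge1:\ s_j\le(D/j)^p\text{ for all }j\ge1\}\ \le\ \max\Big\{1,\sum_{j\ge1}s_j^{1/p}\Big\}.
\end{equation}

\subsection{Algorithms and main results}
For $G\succ0$, the proximal step and its subgradient are
\begin{equation}\label{eq:step}
\begin{split}
x^+=\PP_G(x)&\coloneqq\argmin_y\Big\{g(y)+\scal{\nabla f(x)}{y-x}+\tfrac12\norm{y-x}_G^2\Big\},\\
F'(x^+)&\coloneqq\nabla f(x^+)-\nabla f(x)-G(x^+-x).
\end{split}
\end{equation}
The procedure $\mathrm{Warm}(z_0,\bar\theta)$ sets $v_0=z_0$ and $\tau=(1+\kappa)^{-1/2}$, iterates
\begin{equation}\label{eq:warm}
y_k=\frac{z_k+\tau v_k}{1+\tau},\qquad z_{k+1}=\PP_{LI}(y_k),\qquad v_{k+1}=(1-\tau)v_k+\tau\Big(z_{k+1}-\frac{F'(z_{k+1})}{\mu}\Big),
\end{equation}
and returns the first $z_k$ with $\vartheta(z_k)\le\bar\theta$.

\medskip
\textbf{Algorithm~\ref{alg1}} requires $B$ to be a lower bound for the Hessian, which is always true of $B=\mu I$. Step~4 is the SR1 update followed by a small downward correction. Step~3 discards the metric once the iterates are so much closer to the solution that its information is out of date. The iterations between two restarts form a \emph{cycle}. Every step is accepted.

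\begin{algorithm}[H]
\caption{Lower SR1 PQN}\label{alg1}
\textbf{Require:} $z_0$, and $B$ with $\mu I\preceq B\preceq\nabla^2f(x)$ for all $x$.\\
\textbf{Set} $x_0=\mathrm{Warm}(z_0,(160\kappa)^{-16})$, $G_0=B$, $\theta=\vartheta(x_0)$, $m=0$.\\
\textbf{For} $k=0,1,\dots$
\begin{enumerate}
\item Compute $x_{k+1}=\PP_{G_k}(x_k)$, $u_k=x_{k+1}-x_k$ and $F'(x_{k+1})$. Increase $m$ by one.
\item If $F'(x_{k+1})=0$, stop.
\item If $\vartheta(x_{k+1})\le\theta^{1+\sqrt m}$, restart: $G_{k+1}=B$, $\theta=\vartheta(x_{k+1})$, $m=0$.
\item Otherwise set $\displaystyle G_{k+1}=G_k+\frac{F'(x_{k+1})F'(x_{k+1})^\top}{\scal{F'(x_{k+1})}{u_k}}-\mu\theta I$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main Theorem for Algorithm~\ref{alg1}]\label{thm:main}
Under Assumption~\ref{ass} and for any initialization, Algorithm~\ref{alg1} is well defined and computes $x_N$ with at most $N_0+N$ gradients of $f$, where $N_0=O(\sqrt\kappa\log(2\kappa+M))$. For every $p>0$ and every integer $N\ge p$,
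\begin{equation}\label{eq:poly}
\norm{F'(x_N)}\le\bigg[4\Big(\frac{7200\,D_p}{N}\Big)^{p}\bigg]^N\norm{F'(z_0)}.
\end{equation}
More generally, for every $N\ge1$ and $q\ge2$,
\begin{equation}\label{eq:general}
\norm{F'(x_N)}\le\max\Big\{\prod_{k=1}^N4s_{\lfloor k^2/(54q^2N)\rfloor},\ e^{-N^q}\Big\}\norm{F'(z_0)}.
\end{equation}
\end{theorem}
\begin{proof}
The proof occupies Section~\ref{sec:alg1}.
\end{proof}

\begin{remark}
Take $B=\mu I$ and $p=1$. Then $D_1\le\max\{1,\tr(H_*-\mu I)/\mu\}\le n\kappa$, and \eqref{eq:poly} reads $(cD_1/N)^N$ with an absolute constant $c$. This is super-linear after $O(D_1+\sqrt\kappa\log(2\kappa+M))$ gradients, against $n^2(\kappa+2M)^2$ for \eqref{eq:WFO}. So no spectral hypothesis is needed to improve on \eqref{eq:WFO}, apart from the absolute constants, which we have not optimized.
\end{remark}

The same run adapts to faster decay. Part (b) below always applies with $d=n$.

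\begin{corollary}\label{cor}
The iterates of Algorithm~\ref{alg1} satisfy the following.
\begin{enumerate}
\item[(a)] If $s_j\le\kappa e^{-j/D}$ for all $j\ge1$, with $D\ge1$, then $\norm{F'(x_N)}\le(4e\kappa)^Ne^{-N^2/(648D)}\norm{F'(z_0)}$.
\item[(b)] If $s_{d+1}=0$ and $h=6d+5$, then $\norm{F'(x_N)}\le\exp(-h^{N/(4h)})\norm{F'(z_0)}$ for $N\ge2h$.
\end{enumerate}
\end{corollary}

\textbf{Algorithm~\ref{alg2}} drops the order between $B$ and the Hessian. It covers, for example, a spectrum that clusters at an interior point of $[\mu,L]$, or a general preconditioner $B$. The SR1 denominator could now vanish. We add an imaginary number to it and use the real part of the resulting matrix as the metric. When this metric is unsuitable, an iteration is spent on a probe that exposes the error. Each iteration still uses one gradient. Unlike Algorithm~\ref{alg1}, this method needs $p$ and a bound on $D_p$, and it may reject steps.

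\begin{algorithm}[H]
\caption{Shifted SR1 PQN}\label{alg2}
\textbf{Require:} $z_0$, $B$ with $\mu I\preceq B\preceq LI$, $p>0$, $D\ge D_p$.\\
\textbf{Set} $m_0=\lceil e^{10}(2^{14}\kappa)^{1/p}D\rceil$, $m_\ell=2^\ell m_0$, $\varepsilon_\ell=(D/m_\ell)^p$, $x_0=\mathrm{Warm}(z_0,\varepsilon_0/m_0)$, $k=0$.\\
\textbf{For} each cycle $\ell=0,1,\dots$, reset $Z_k=B$ and repeat $m_\ell$ times:
\begin{enumerate}
\item Put $G_k=\re Z_k$ and carry out the first case that applies.
\begin{enumerate}
\item If the previous iteration of this cycle rejected a point $x^+$, probe along $F'(x^+)$.
\item If $G_k$ has an eigenvalue outside $[\mu/2,2L]$, probe along a corresponding eigenvector.
\item Compute $x^+=\PP_{G_k}(x_k)$ and $u_k=x^+-x_k$. If $\norm{F'(x^+)}\le\norm{F'(x_k)}$, accept $x_{k+1}=x^+$, and stop if $F'(x^+)=0$. Otherwise reject $x^+$.
\end{enumerate}
A probe takes $u_k$ in the stated direction, with length $\norm{F'(x_k)}/\mu$. After a probe or a rejection, $x_{k+1}=x_k$ and $F'(x_{k+1})=F'(x_k)$.
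\item With $\xi_k=\nabla f(x_k+u_k)-\nabla f(x_k)-Z_ku_k$, set
$\displaystyle Z_{k+1}=Z_k+\frac{\xi_k\xi_k^\top}{u_k^\top\xi_k+\ii\mu\varepsilon_\ell\norm{u_k}^2}$. Increase $k$ by one.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main Theorem for Algorithm~\ref{alg2}]\label{thm:second}
Under Assumption~\ref{ass} and for any initialization, Algorithm~\ref{alg2} is well defined and computes $x_N$ with at most $N+O_p(\sqrt\kappa\log(2\kappa D+M))$ gradients of $f$. For every $N\ge m_0$,
\[
\norm{F'(x_N)}\le\bigg[2^{13}\Big(\frac{e^{29}D}{N}\Big)^p\bigg]^N\norm{F'(z_0)}.
\]
\end{theorem}
\begin{proof}
The proof occupies Section~\ref{sec:alg2}.
\end{proof}

The next theorem shows that these rates are optimal, already for $g\equiv0$. Part (a) is the classical Chebyshev lower bound \cite{Gre,Nem} in our notation. Part (b) modifies its hard instance near the minimizer.

\begin{theorem}[Lower bounds]\label{thm:lower}
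Fix $\mu,L,L_H$, and let $N\ge1$, $n\ge2N+2$, $g\equiv0$, $B=\mu I$ and $z_0=0$. Consider a deterministic method that evaluates $(f,\nabla f)$ at $N$ points and returns $\hat x$.
\begin{enumerate}
\item[(a)] If $\kappa\ge2$, $p>0$ and $1\le D\le N$, there is a quadratic $f$ satisfying Assumption~\ref{ass} with $D_p\le D$ and
\[
\norm{\nabla f(\hat x)}\ge\Big[\frac16\Big(\frac DN\Big)^p\Big]^N\norm{\nabla f(0)}>0.
\]
\item[(b)] There is an absolute constant $c$ with the following property. If $\kappa\ge c$, $\bar M\ge\kappa^3$ and $N\le c^{-1}\sqrt\kappa\log\bar M$, there is an $f$ satisfying Assumption~\ref{ass} with $H_*=\mu I$, $M\le\bar M$ and
\[
\norm{\nabla f(\hat x)}\ge e^{-cN/\sqrt\kappa}\norm{\nabla f(0)}>0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Charging the warm-up to the iteration count changes \eqref{eq:poly} by a factor that is polynomial in $N$. Hence, uniformly in $n$, the best possible average contraction per gradient on the class $D_p\le D$ is $\Theta_p((D/N)^p)$ as $N\to\infty$, with or without a non-smooth term. By (b), the order $\sqrt\kappa\log M$ of the warm-up is necessary for a dimension-free bound when $M\ge\kappa^3$, even if $B=H_*$. We make no optimality claim for the warm-up at smaller $M$, or for Corollary~\ref{cor}.
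\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Assumption~\ref{ass} is in force throughout. If an algorithm stops, it has found $x_*$, and we continue its sequence as a constant. We may therefore suppose that the subgradients under consideration are non-zero, and then so are the steps. We write
\[
\gamma_k=\norm{F'(x_k)},\qquad r_k=\norm{u_k},\qquad e_k=u_k/r_k,\qquad J_k=\int_0^1\nabla^2f(x_k+tu_k)\,dt .
\]
Thus $\mu I\preceq J_k\preceq LI$ and $J_ku_k=\nabla f(x_k+u_k)-\nabla f(x_k)$. Strong convexity gives $\norm{x_k-x_*}\le\gamma_k/\mu$.

\subsection{Preliminaries}

\begin{lemma}\label{lem:step}
Let $G\succ0$, $x^+=\PP_G(x)$ and $u=x^+-x$. Then $F'(x^+)\in\partial F(x^+)$, and $\norm u_G^2\le-\scal{F'(x)}u$ for every $F'(x)\in\partial F(x)$.
\end{lemma}
\begin{proof}
Optimality in \eqref{eq:step} means $-\nabla f(x)-Gu\in\partial g(x^+)$, which is the first claim. Since $F'(x)-\nabla f(x)\in\partial g(x)$, monotonicity of $\partial g$ gives the second.
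\end{proof}

\begin{lemma}\label{lem:warm}
$\mathrm{Warm}(z_0,\bar\theta)$ uses at most $3+4\sqrt{1+\kappa}\,\log_+(8\sqrt\kappa M/\bar\theta)$ gradients. Its output $x_0$ satisfies $\vartheta(x_0)\le\bar\theta$ and $\norm{F'(x_0)}\le\norm{F'(z_0)}$.
\end{lemma}
\begin{proof}
Let $\Psi_k=F(z_k)-F_*+\frac\mu2\norm{v_k-x_*}^2$, so that $\Psi_0\le\mu C_0^2$. Put $\xi=F'(z_{k+1})$, $u=z_{k+1}-y_k$ and $w=(1-\tau)v_k+\tau z_{k+1}$. Strong convexity of $F$ and convexity of $\norm\cdot^2$ give
\begin{align*}
F(z_{k+1})&\le(1-\tau)\big[F(z_k)+\scal\xi{z_{k+1}-z_k}\big]+\tau\big[F_*+\scal\xi{z_{k+1}-x_*}-\tfrac\mu2\norm{z_{k+1}-x_*}^2\big],\\
\tfrac\mu2\norm{v_{k+1}-x_*}^2&\le\tfrac\mu2\big[(1-\tau)\norm{v_k-x_*}^2+\tau\norm{z_{k+1}-x_*}^2\big]-\tau\scal\xi{w-x_*}+\tfrac{\tau^2}{2\mu}\norm\xi^2 .
\end{align*}
By \eqref{eq:warm}, the terms linear in $\xi$ add up to $(1-\tau^2)\scal\xi u=\kappa\tau^2\scal\xi u$. Moreover $\xi=-(LI-J)u$ for an averaged Hessian $J$, so $\norm\xi^2\le-L\scal\xi u$. Therefore
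\[
0\le\Psi_{k+1}\le(1-\tau)\Psi_k-\frac{\tau^2}{2\mu}\norm\xi^2 .
\]
For $k\ge1$ this yields $\norm{F'(z_k)}^2\le4\kappa\mu^2C_0^2e^{-\tau k}$, that is, $\vartheta(z_k)\le8\sqrt\kappa Me^{-\tau k/2}$. Each iteration uses two gradients, and we allow one for $z_0$. The claims on $x_0$ follow from the stopping rule.
\end{proof}

The spectrum enters the analysis only through the following bound on our potential function.

\begin{lemma}\label{lem:det}
Let $U\in\R^{n\times m}$ have columns of norm one and let $\zeta\in\mathbb C$. Then
\[
|\det(U^\top KU+\zeta I)|\le2^m\prod_{j=1}^m\max\{s_j,|\zeta|\}.
\]
\end{lemma}
\begin{proof}
The determinant equals $\sum_S\zeta^{m-|S|}\det(U_S^\top KU_S)$, where $S$ runs over the $2^m$ sets of columns. If the columns of $U_S$ are dependent, the minor vanishes. Otherwise write $U_S=QR$ with orthonormal columns in $Q$. Hadamard's inequality gives $|\det R|\le1$, and the $j$th singular value of $Q^\top KQ$ is at most $s_j$. So the minor has modulus at most $s_1\cdots s_{|S|}$, and every term is bounded by the product in the statement.
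\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg1}}\label{sec:alg1}

Here $K\succeq0$. We first study a single cycle, renumbered to start at $x_0$, with $\theta=\vartheta(x_0)\le(160\kappa)^{-16}$. The cycle ends at the first $m\ge1$ with $\gamma_m\le\theta^{\sqrt m}\gamma_0$.

Put $\lambda=\log(1/\theta)$ and $\bar m=\lceil256\kappa^2\lambda^2\rceil\le257\kappa^2\lambda^2$. Since $\lambda^4\le(16/e)^4\theta^{-1/4}$ and $8\cdot257^2(16/e)^4\le160^4$, we have
\begin{equation}\label{eq:small}
8\bar m^2\theta\le\sqrt\theta\le\frac1{4\kappa}.
\end{equation}
Let $\rho=\gamma_0/\mu$, and let $\mathcal B$ be the closed ball of radius $2\rho$ around $x_*$. Then
\begin{equation}\label{eq:osc}
\norm{\nabla^2f(x)-H_*}\le\mu\theta/2\qquad(x\in\mathcal B).
\end{equation}
Write $E_k=J_k-G_k$ and $a_k=u_k^\top E_ku_k$. Then $F'(x_{k+1})=E_ku_k$, and inside the cycle
\begin{equation}\label{eq:update}
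G_{k+1}=G_k+\frac{E_ku_ku_k^\top E_k}{a_k}-\mu\theta I .
\end{equation}
If $E_k\succeq0$, then $E_ku_k\ne0$ implies $a_k>0$, and for all $v$,
\begin{equation}\label{eq:schur}
v^\top\Big(E_k-\frac{E_ku_ku_k^\top E_k}{a_k}\Big)v=\min_{c\in\R}\norm{v-ce_k}_{E_k}^2\ge0 .
\end{equation}

We first show that underestimating the Hessian does not destabilize the method.

\begin{lemma}\label{lem:stable}
The cycle is well defined and has at most $\bar m$ iterations. In each of them,
\[
x_k,x_{k+1}\in\mathcal B,\qquad\tfrac\mu2I\preceq G_k\preceq J_k,\qquad\gamma_{k+1}\le3\kappa e^{-(k+1)/(8\kappa)}\gamma_0 .
\]
\end{lemma}
\begin{proof}
Define $\Delta_0=\mu\rho^2$ and $\Delta_{k+1}=F_*-F(x_{k+1})+a_k/2$. We show by induction that, for each iteration $k<\bar m$ of the cycle,
\begin{equation}\label{eq:ind}
x_k\in\mathcal B,\qquad(1-k\theta)\mu I\preceq G_k\preceq\nabla^2f(x)\ \ (x\in\mathcal B),\qquad\Delta_k\le\Big(1+\frac1{3\kappa}\Big)^{-k}\Delta_0 .
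\end{equation}
This holds for $k=0$. Assume it up to $k$, and note that $k\theta\le1/2$ by \eqref{eq:small}. The point $x_{k+1}$ minimizes the model
\[
\phi_k(x)=g(x)+f(x_k)+\scal{\nabla f(x_k)}{x-x_k}+\tfrac12\norm{x-x_k}_{G_k}^2 .
\]
With $b=\scal{F'(x_k)}{u_k}$, convexity of $g$ gives $\phi_k(x_{k+1})\ge F(x_k)+b+\frac12\norm{u_k}_{G_k}^2$. For $k=0$ we use $G_0\succeq\mu I$ and $b\ge-\mu\rho^2-\frac\mu4r_0^2$. For $k\ge1$, \eqref{eq:update} gives $\norm{u_k}_{G_k}^2\ge\frac\mu2r_k^2+b^2/a_{k-1}$, and we use $b+b^2/(2a_{k-1})\ge-a_{k-1}/2$. In both cases
\begin{equation}\label{eq:model}
\phi_k(x_{k+1})\ge F_*-\Delta_k+\tfrac\mu4r_k^2 .
\end{equation}
By \eqref{eq:ind} and Taylor's formula on $[x_k,x_*]$, we have $\phi_k(x_*)\le F_*$. Since $\phi_k$ is $\frac\mu2$-strongly convex, \eqref{eq:model} gives
\begin{equation}\label{eq:dist}
\norm{x_{k+1}-x_*}^2+r_k^2\le4\Delta_k/\mu\le4\rho^2 .
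\end{equation}
Hence $x_{k+1}\in\mathcal B$, so $E_k\succeq0$ and $a_k>0$. If the cycle continues, \eqref{eq:osc}--\eqref{eq:schur} give
\[
G_k-\mu\theta I\preceq G_{k+1}\preceq J_k-\mu\theta I\preceq\nabla^2f(x)\qquad(x\in\mathcal B).
\]
Next, Taylor's formula and \eqref{eq:osc} give $F(x_{k+1})-\phi_k(x_{k+1})\ge\frac12a_k-\frac12\mu\theta r_k^2$. With \eqref{eq:model} and $\theta\le1/6$, it follows that $\Delta_{k+1}\le\Delta_k-\frac\mu6r_k^2$. On the other hand, $\Delta_{k+1}\le a_k/2\le\frac L2r_k^2$. Thus $(1+\frac1{3\kappa})\Delta_{k+1}\le\Delta_k$, and the induction is complete.

By \eqref{eq:ind}, \eqref{eq:dist} and $\log(1+\frac1{3\kappa})\ge\frac1{4\kappa}$,
\[
\gamma_{k+1}\le Lr_k\le2\kappa e^{-k/(8\kappa)}\gamma_0\le3\kappa e^{-(k+1)/(8\kappa)}\gamma_0 .
\]
Finally, $3\kappa\le1/\theta$ and $\bar m/(8\kappa)\ge2\lambda\sqrt{\bar m}$. If the cycle reaches $x_{\bar m}$, then $\gamma_{\bar m}\le\theta^{2\sqrt{\bar m}-1}\gamma_0\le\theta^{\sqrt{\bar m}}\gamma_0$, and it ends there.
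\end{proof}

The error $E_k$ is small on every vector that is close, in the seminorm of $K$, to a combination of earlier steps.

\begin{lemma}\label{lem:var}
For every iteration $k$ of the cycle, $v\in\R^n$ and $c_0,\dots,c_{k-1}\in\R$,
\[
\frac1\mu\norm v_{E_k}^2\le\Big\|v-\sum_{j<k}c_je_j\Big\|_K^2+(2k+1)\theta\Big(\norm v+\sum_{j<k}|c_j|\Big)^2 .
\]
\end{lemma}
\begin{proof}
For $k=0$, \eqref{eq:osc} gives $E_0=J_0-B\preceq\mu K+\mu\theta I$. By \eqref{eq:update}, \eqref{eq:schur} and $\norm{J_{k+1}-J_k}\le\mu\theta$,
\[
\norm v_{E_{k+1}}^2\le\norm{v-c_ke_k}_{E_k}^2+2\mu\theta\norm v^2 .
\]
Apply the induction hypothesis to $v-c_ke_k$, whose norm is at most $\norm v+|c_k|$.
\end{proof}

The next lemma is the central estimate. It does not try to bound the vectors $E_ke_k$. By monotonicity, only their components along the \emph{next} step matter.

\begin{lemma}\label{lem:product}
After $m\ge1$ iterations of the cycle, $\displaystyle\gamma_m\le\gamma_0\prod_{t=1}^m\max\{4s_{\lceil t/2\rceil},\sqrt\theta\}$.
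\end{lemma}
\begin{proof}
In this proof only, let $e_m=F'(x_m)/\gamma_m$. For $0\le k<m$ put
\[
d_k=\norm{e_k}_{E_k}^2/\mu,\qquad d_k'=\norm{e_{k+1}}_{E_k}^2/\mu .
\]
For $k\le m-2$, Lemma~\ref{lem:step} and the Cauchy--Schwarz inequality for $E_k$ give
\[
\tfrac\mu2r_{k+1}^2\le-u_{k+1}^\top E_ku_k\le\mu\sqrt{d_kd_k'}\;r_kr_{k+1}.
\]
Likewise $r_0\le\gamma_0/\mu$ and $\gamma_m=e_m^\top E_{m-1}u_{m-1}\le\mu\sqrt{d_{m-1}d_{m-1}'}\,r_{m-1}$. Therefore
\begin{equation}\label{eq:chain}
\gamma_m\le2^{m}\gamma_0\Big(\prod_{k<m}d_k\prod_{k<m}d_k'\Big)^{1/2}.
\end{equation}

Let $\varepsilon=\sqrt\theta/4$, $U=[e_0,\dots,e_m]$ and $\Gamma=U^\top KU+\varepsilon I\succ0$, with principal submatrices $\Gamma_S$. Take $k<m$, $k\le j\le m$ and $S\subset\{0,\dots,k-1\}$. We have $(2k+1)(k+1)\theta\le2\bar m^2\theta\le\varepsilon$ by \eqref{eq:small}. Hence Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality give
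\begin{equation}\label{eq:pivot}
\frac1\mu\norm{e_j}_{E_k}^2\le\min_{c\in\R^S}\Big\{\Big\|e_j-\sum_{l\in S}c_le_l\Big\|_K^2+\varepsilon(1+\norm c^2)\Big\}=\frac{\det\Gamma_{S\cup\{j\}}}{\det\Gamma_S},
\end{equation}
where the equality is the variational formula for a Schur complement.

Split $\{1,\dots,m\}$ into its odd and its even elements. To bound $d_k'$, use \eqref{eq:pivot} with $j=k+1$ and with $S$ the smaller elements of the class of $j$; these are at most $k-1$. The quotients telescope within each class. The classes have $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ elements, so Lemma~\ref{lem:det} gives
\[
\prod_{k<m}d_k'\le\det\Gamma_{\rm odd}\det\Gamma_{\rm even}\le2^m\prod_{t=1}^m\max\{s_{\lceil t/2\rceil},\varepsilon\}.
\]
Splitting $\{0,\dots,m-1\}$ and taking $j=k$ gives the same bound for $\prod_{k<m}d_k$. Now use \eqref{eq:chain}.
\end{proof}

The restart rule ends the cycle before the term $\sqrt\theta$ can dominate.

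\begin{lemma}\label{lem:cycle}
After $m\ge1$ iterations of the cycle, $\gamma_m\le\gamma_0\prod_{t=1}^m4s_{\lfloor t/6\rfloor}$. If $s_{d+1}=0$, then $m\le6d+5$.
\end{lemma}
\begin{proof}
Let $j=\lfloor m/6\rfloor$. Both claims follow from Lemma~\ref{lem:product} once we know that $\sqrt\theta\le4s_j$. This is clear for $j=0$. Suppose that $j\ge1$ and $4s_j<\sqrt\theta$, and apply Lemma~\ref{lem:product} to $m-1$. The first $2j-2$ factors are at most $4\kappa\le\theta^{-1/2}$, and the others equal $\sqrt\theta$. Thus $\gamma_{m-1}\le\theta^{(m+3-4j)/2}\gamma_0$. Since
\[
\tfrac12(m+3-4j)\ge\tfrac12(m/3+3)\ge\sqrt m ,
\]
the cycle would have ended after $m-1$ iterations, a contradiction.
\end{proof}

It remains to join the cycles. The point is that frequent restarts certify very fast convergence by themselves.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We return to the global numbering. Lemma~\ref{lem:warm} gives $N_0$ and $\gamma_0\le\norm{F'(z_0)}$. Write $N=m_1+\dots+m_T$, where $m_\ell\ge1$ counts the iterations in the $\ell$th cycle and only the last cycle may be unfinished. The parameters of the cycles satisfy $\theta_{\ell+1}\le\theta_\ell^{1+\sqrt{m_\ell}}$, so the preceding lemmas apply to all of them. Put
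\[
\Omega=\prod_{\ell<T}(1+\sqrt{m_\ell}).
\]
By Lemma~\ref{lem:stable}, $\gamma_N/\gamma_0\le3\kappa\,\theta_T/\theta_1\le\theta_1^{\Omega-2}$. Since $\theta_1\le e^{-3}$,
\begin{equation}\label{eq:many}
\Omega\ge3\quad\Longrightarrow\quad\gamma_N\le e^{-\Omega}\gamma_0 .
\end{equation}
The function $t\mapsto t/\log(1+\sqrt t)$ is increasing, so for every $t\ge1$,
\begin{equation}\label{eq:count}
\sum_{\ell\le T}\min\{m_\ell,t\}\le t+\frac{t\log\Omega}{\log(1+\sqrt t)} .
\end{equation}

If $\Omega>N^q$, then $N\ge2$ and $\Omega>4$, and \eqref{eq:many} proves \eqref{eq:general}. Suppose that $\Omega\le N^q$. Give each iteration its position in its cycle, a number in $\{1,\dots,m_\ell\}$, and sort these positions as $t_1\le\dots\le t_N$. For $t=t_k$, the left side of \eqref{eq:count} is at least $k$. Also $\log(1+\sqrt t)\ge2/3$ and
\[
\log N=\log t+\log(N/t)\le2\log(1+\sqrt t)+2\big(\sqrt{N/t}-1\big).
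\]
Therefore
\[
k\le t\Big(1+2q+3q\big(\sqrt{N/t}-1\big)\Big)\le3q\sqrt{Nt},
\]
that is, $t_k\ge k^2/(9q^2N)$. Lemma~\ref{lem:cycle} gives $\gamma_N\le\gamma_0\prod_k4s_{\lfloor t_k/6\rfloor}$, and \eqref{eq:general} follows.

For \eqref{eq:poly}, note that $s_{\lfloor t\rfloor}\le(2D_p/t)^p$ for all real $t>0$. With $q=3$ and $N!\ge(N/e)^N$, the product in \eqref{eq:general} is at most
\[
4^N\frac{(972D_pN)^{pN}}{(N!)^{2p}}\le4^N\Big(\frac{972e^2D_p}N\Big)^{pN},
\]
and $972e^2<7200$. For $N\ge p$, the other term satisfies $e^{-N^3}\le N^{-pN}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
For (a), take $q=2$ in \eqref{eq:general} and use $\sum_{k\le N}\lfloor k^2/(216N)\rfloor\ge N^2/648-N$. For (b), Lemma~\ref{lem:cycle} gives $m_\ell\le h$ for all $\ell$, so \eqref{eq:count} with $t=h$ yields $\Omega\ge(1+\sqrt h)^{N/h-1}$. For $N\ge2h$ this is at least $\max\{3,h^{N/(4h)}\}$, and \eqref{eq:many} applies.
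\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg2}}\label{sec:alg2}

Again we renumber one cycle to start at $x_0$. Let $\bar m$ be its planned length, $\varepsilon=(D/\bar m)^p$ and $\theta=\vartheta(x_0)$. For now we assume
\begin{equation}\label{eq:hyp}
8\kappa\varepsilon\le1,\qquad\bar m\theta\le\varepsilon .
\end{equation}
The sequence $\gamma_k$ is non-increasing. Also $r_k\le2\gamma_k/\mu$, by definition for probes and by Lemma~\ref{lem:step} for steps. So the segments $[x_k,x_k+u_k]$ lie within $3\gamma_0/\mu$ of $x_*$, and $\norm{J_k-H_*}\le\mu\theta$. Put
\[
w_k=\frac{(J_k-Z_k)e_k}\mu,\qquad\alpha_k=e_k^\top w_k+\ii\varepsilon,\qquad\pi_k=\frac{|\alpha_k|}\varepsilon .
\]
The update reads $Z_{k+1}=Z_k+\mu w_kw_k^\top/\alpha_k$. Fix $m\le\bar m$ and consider the iterations $0,\dots,m-1$.

\begin{lemma}\label{lem:complex}
The updates are well defined, and
\[
\pi_k\ge1,\qquad|e_{k+1}^\top w_k|\le\varepsilon\pi_k\pi_{k+1},\qquad\Pi\coloneqq\prod_{k<m}\pi_k\le4^me^{p\bar m}.
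\]
\end{lemma}
\begin{proof}
Define a real symmetric matrix $A$ by $A_{kj}=A_{jk}=e_j^\top(J_k-B)e_k/\mu$ for $k\le j$. Summing the updates gives
\[
A_{kj}=e_j^\top w_k+\sum_{l<k}\frac{(e_j^\top w_l)(e_k^\top w_l)}{\alpha_l}\qquad(k\le j).
\]
In other words, $A+\ii\varepsilon I=R^\top\mathrm{diag}(\alpha_0,\alpha_1,\dots)R$, where $R$ is unit upper triangular with $R_{lj}=e_j^\top w_l/\alpha_l$ for $l<j$.

For the leading block with indices $0,\dots,k$, this identity requires only that $\alpha_0,\dots,\alpha_{k-1}$ be non-zero. Because $A$ is real symmetric, the block is invertible and its inverse has norm at most $1/\varepsilon$. By induction, no $\alpha_k$ vanishes. The last diagonal entry of that inverse is $1/\alpha_k$, and the entry above it is $-e_k^\top w_{k-1}/(\alpha_{k-1}\alpha_k)$. This proves the first two inequalities.

With $U=[e_0,\dots,e_{m-1}]$, the entries of $A-U^\top KU$ have modulus at most $\theta$, so its norm is at most $\varepsilon$ by \eqref{eq:hyp}. Since $\norm{(U^\top KU+\ii\varepsilon I)^{-1}}\le1/\varepsilon$, Lemma~\ref{lem:det} gives
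\[
\Pi=\frac{|\det(A+\ii\varepsilon I)|}{\varepsilon^m}\le\frac{2^m|\det(U^\top KU+\ii\varepsilon I)|}{\varepsilon^m}\le4^m\prod_{j=1}^m\Big(\frac{\bar m}j\Big)^p\le4^me^{p\bar m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cycle2}
For $m\le\bar m$, we have $\gamma_m\le(2^{13}\varepsilon)^me^{9p\bar m}\gamma_0$.
\end{lemma}
\begin{proof}
Let $\eta=2\varepsilon\le1/(4\kappa)$. Call an \emph{interruption} either a probe of type (b), or a rejection together with the probe of type (a) that follows it.

In a probe of type (b), $|\re\alpha_k|=|e_k^\top(J_k-G_k)e_k|/\mu\ge1/2$, so $\pi_k\ge1/\eta$. In case (c) we have $F'(x^+)=\mu r_k\re w_k$. A rejection means $\norm{F'(x^+)}>\gamma_k\ge\mu r_k/2$. The next direction is parallel to $\re w_k$, so $|e_{k+1}^\top w_k|\ge\norm{\re w_k}\ge1/2$, and Lemma~\ref{lem:complex} gives $\pi_k\pi_{k+1}\ge1/\eta$. Hence the number $\nu$ of interruptions satisfies $\eta^{-\nu}\le\Pi$.

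Allowing for a final rejection without a probe, there are at least $m-2\nu-1$ accepted steps. They form at most $\nu+1$ runs of consecutive iterations, and $\gamma_k$ is constant between runs. In a run $k=a,\dots,b-1$, Lemmas~\ref{lem:step} and~\ref{lem:complex} give
\[
r_a\le\frac{2\gamma_a}\mu,\qquad r_{k+1}\le2|e_{k+1}^\top w_k|\,r_k\le\eta\pi_k\pi_{k+1}r_k\ \ (a\le k\le b-2),\qquad\gamma_b\le2Lr_{b-1}.
\]
Since $4\kappa\le1/\eta$, it follows that $\gamma_b\le\eta^{b-a-2}\gamma_a\prod_{a\le k<b}\pi_k^2$. Multiplying over the runs,
\[
\gamma_m/\gamma_0\le\eta^{m-4\nu-3}\Pi^2\le\eta^{m-3}\Pi^6\le(2^{13}\varepsilon)^m\varepsilon^{-3}e^{6p\bar m}.
\]
Finally, $1/\varepsilon\le\bar m^p\le e^{p\bar m}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:second}}]
Lemma~\ref{lem:warm} gives the gradient count. The choice of $m_0$ ensures $\varepsilon_\ell\le2^{-14}e^{-10p}/\kappa$, which implies the first condition in \eqref{eq:hyp}. The second holds for $\ell=0$ by the warm-up. If it holds in cycle $\ell$, then by Lemma~\ref{lem:cycle2} this cycle multiplies $\theta$ by at most $(e^{-p}/2)^{m_\ell}\le2^{-p-1}$. The quotient $\varepsilon_\ell/m_\ell$ is multiplied by exactly $2^{-p-1}$. So \eqref{eq:hyp} holds in every cycle.

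If the $k$th iteration overall, counted from one, lies in cycle $\ell$, then $k\le2m_\ell$ and $\varepsilon_\ell\le(2D/k)^p$. The planned lengths of the cycles met in the first $N$ iterations add up to at most $2N+m_0\le3N$. By Lemma~\ref{lem:cycle2},
\[
\frac{\gamma_N}{\gamma_0}\le2^{13N}e^{27pN}\frac{(2D)^{pN}}{(N!)^p}\le\bigg[2^{13}\Big(\frac{e^{29}D}N\Big)^p\bigg]^N.\qedhere
\]
\end{proof}

\section{Applications}

We evaluate Theorem~\ref{thm:main} on the two models used in the experiments of \cite{WFO}, with $B=\mu I$ and any convex term $g$. The statements are analytical; we report no numerical experiments.

\subsection{Regularized log-sum-exp problem}
Let $f(x)=\log\sum_{i=1}^m\exp(\scal{a_i}x-b_i)+\frac\mu2\norm x^2$. The matrix $\nabla^2f(x)-\mu I$ is the covariance of a probability distribution on the points $a_i$, so its trace is at most $\max_i\norm{a_i}^2$. Algorithm~\ref{alg1} therefore has the rate $(cD_1/N)^N$ with $D_1\le\max\{1,\max_i\norm{a_i}^2/\mu\}$, for all $n$ and $m$.

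\subsection{Logistic regression}
Let $f(x)=\frac1m\sum_{i=1}^m\log(1+\exp(-b_ia_i^\top x))+\frac\mu2\norm x^2$ with $b_i=\pm1$, and let $\Sigma=\frac1m\sum_ia_ia_i^\top$. Then $0\preceq H_*-\mu I\preceq\Sigma/4$. If the $j$th eigenvalue of $\Sigma$ is at most $\sigma j^{-p}$, then $D_p\le\max\{1,(\sigma/(4\mu))^{1/p}\}$. The rate $(c_pD_p/N)^{pN}$ then holds for any number of features.

\section{Conclusion}

A proximal SR1 method that builds its metric from below converges globally at a super-linear rate determined by the spectrum of the Hessian at the solution. For every polynomial decay, this rate is optimal among deterministic first-order methods up to the constant in the base, and a non-smooth term does not change it. An imaginary shift extends the rate to indefinite initial errors. We leave open whether the second method can be made adaptive to $(D,p)$, and how far the numerical constants and the conservative warm-up threshold can be reduced.

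\appendix
\section{Proof of the lower bounds}\label{app}

The following construction is classical \cite{Gre,Nem}. We include it because we need to control both the rank of the Hessian perturbation and the position of every query.

\begin{lemma}\label{lem:resist}
Let $\mu\le a<b$, $\beta>0$, $n\ge2N+2$ and $\omega=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. For every deterministic method with $N$ evaluations there are a symmetric $T\in\R^{(N+1)\times(N+1)}$, whose spectrum lies in $[a,b]$ and contains $a$, and a matrix $V=[v_0,\dots,v_N]$ with orthonormal columns, with the following property. When the method is run on
\[
h(x)=\tfrac\mu2\norm x^2+\tfrac12\norm x_W^2-\beta\scal{v_0}x,\qquad W=V(T-\mu I)V^\top,
\]
every query and the output satisfy $\norm{V^\top\nabla h(x)}\ge\beta\omega^N$. The same holds at $x=0$.
\end{lemma}
\begin{proof}
Take the nodes $t_j=\frac{a+b}2+\frac{b-a}2\cos(j\pi/N)$, $0\le j\le N$, with Lagrange polynomials $Q_j$. The numbers $Q_j(0)$ are non-zero and alternate in sign. Interpolating the Chebyshev polynomial of $[a,b]$ therefore gives
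\[
\Lambda\coloneqq\sum_j|Q_j(0)|=\tfrac12(\omega^N+\omega^{-N})\le\omega^{-N}.
\]
Let $\psi$ be the unit vector with entries $\psi_j=(|Q_j(0)|/\Lambda)^{1/2}$. In the Lanczos basis started at $\psi$, the matrix $\mathrm{diag}(t_j)$ becomes a tridiagonal matrix $T$, and $\psi$ becomes $e=(1,0,\dots,0)^\top$. If the last coordinate of $\xi$ is zero, then $e-T\xi=Q(T)e$ for a polynomial $Q$ of degree at most $N$ with $Q(0)=1$. Hence
\begin{equation}\label{eq:cheb}
1=\sum_jQ_j(0)Q(t_j)\le\Lambda\sum_j\psi_j^2|Q(t_j)|\le\Lambda\norm{e-T\xi}.
\end{equation}

Let $y_0,\dots,y_{N-1}$ be the queries and $y_N$ the output. Once $y_k$ is known, choose a unit vector $v_k$ orthogonal to $y_0,\dots,y_k$ and $v_0,\dots,v_{k-1}$. Since $T$ is tridiagonal, $h(y_k)$ and $\nabla h(y_k)$ depend only on $v_0,\dots,v_k$, so this is consistent. All the $y_k$, and the origin, are orthogonal to $v_N$. As $V^\top\nabla h(x)=TV^\top x-\beta e$, the claim follows from \eqref{eq:cheb}.
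\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
(a) Let $s=(D/N)^p\le1$, and apply Lemma~\ref{lem:resist} with $a=\mu$, $b=\mu(1+s)$, $\beta=1$ and $f=h$. The matrix $W$ has rank at most $N$ and norm at most $\mu s$, so $D_p\le D$. Moreover $\norm{\nabla f(0)}=1$ and $\omega=s/(1+\sqrt{1+s})^2\ge s/6$.

(b) Fix a smooth convex function $\chi$ that is constant on $(-\infty,1/4]$ and satisfies $\chi(t)=t$ for $t\ge1/2$. The function $\Phi(w)=\chi(\norm w^2/2)$ is convex, with Hessian $\chi'I+\chi''ww^\top$. Since $\chi''$ vanishes for $\norm w\ge1$, there is an absolute constant $c_0\ge1$ that bounds both the norm and the Lipschitz constant of $\nabla^2\Phi$.

Put $c=24c_0$, and apply Lemma~\ref{lem:resist} with $a=2\mu$, $b=L/(2c_0)$ and $\beta=\mu^2\bar M/L_H$. As $a/b\le1/4$, we have $\log(1/\omega)\le4\sqrt{a/b}=8\sqrt{c_0/\kappa}$. Consequently
\begin{equation}\label{eq:omega}
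\omega^N\ge e^{-cN/\sqrt\kappa},\qquad\omega^{-N}\le\bar M^{1/3}\le\bar M/\kappa^2 .
\end{equation}
Let $x_*$ minimize $h$, put $\delta=\beta\omega^N/(2\sqrt L)$, and define
\[
f(x)=h(x_*)+\tfrac\mu2\norm{x-x_*}^2+\delta^2\,\Phi\big(W^{1/2}(x-x_*)/\delta\big).
\]
This function is minimized at $x_*$, with $\nabla^2f(x_*)=\mu I$. Its Hessian lies between $\mu I$ and $(\mu+c_0b)I\preceq LI$. By \eqref{eq:omega}, the Hessian is Lipschitz with constant $c_0b^{3/2}/\delta\le L^2\omega^{-N}/\beta\le L_H$. Also $f=h$ wherever $\norm{x-x_*}_W\ge\delta$.

Let $x$ be the origin, a query or the output of the run on $h$, and let $\xi=V^\top(x-x_*)$. Then $T\xi=V^\top\nabla h(x)$. Since $T\preceq2(T-\mu I)$,
\[
\beta^2\omega^{2N}\le\norm{T\xi}^2\le b\norm\xi_T^2\le2b\norm{x-x_*}_W^2\le L\norm{x-x_*}_W^2 .
\]
Thus $\norm{x-x_*}_W\ge2\delta$, and $f=h$ near each of these points. The method therefore makes the same run on $f$, and $\norm{\nabla f(\hat x)}\ge\beta\omega^N=\omega^N\norm{\nabla f(0)}$. Finally, $C_0\le\beta/\mu$ gives $M\le\bar M$, and \eqref{eq:omega} completes the proof.
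\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BFO} S.~Becker, J.~Fadili and P.~Ochs, \emph{On quasi-Newton forward-backward splitting: proximal calculus and convergence}, SIAM J. Optim., 29 (2019).
\bibitem{Gay} D.~M. Gay, \emph{Some convergence properties of Broyden's method}, SIAM J. Numer. Anal., 16 (1979).
\bibitem{Gre} A.~Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math., 33 (1979).
\bibitem{Gri} A.~Griewank, \emph{The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces}, SIAM J. Numer. Anal., 24 (1987).
\bibitem{HPS} H.~Harbrecht, M.~Peters and R.~Schneider, \emph{On the low-rank approximation by the pivoted Cholesky decomposition}, Appl. Numer. Math., 62 (2012).
\bibitem{JJM23} R.~Jiang, Q.~Jin and A.~Mokhtari, \emph{Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence}, COLT, 2023.
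\bibitem{JJM24} Q.~Jin, R.~Jiang and A.~Mokhtari, \emph{Non-asymptotic global convergence analysis of BFGS with the Armijo--Wolfe line search}, NeurIPS, 2024.
\bibitem{JM} Q.~Jin and A.~Mokhtari, \emph{Non-asymptotic superlinear convergence of standard quasi-Newton methods}, Math. Program., 200 (2023).
\bibitem{KMT} J.~Kumada, N.~Marumo and A.~Takeda, \emph{Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence}, arXiv:2612.45875.
\bibitem{Liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang, \emph{Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization}, arXiv:2312.03218.
\bibitem{MP} A.~Mokhtari and F.~Patitucci, \emph{Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse}, arXiv:2610.40608.
\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter, \emph{An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods}, SIAM J. Optim., 23 (2013).
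\bibitem{Nem} A.~S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992).
\bibitem{Nes} Y.~Nesterov, \emph{Gradient methods for minimizing composite functions}, Math. Program., 140 (2013).
\bibitem{Nev} O.~Nevanlinna, \emph{Convergence of Iterations for Linear Equations}, Birkh\"auser, 1993.
\bibitem{R24} A.~Rodomanov, \emph{Global complexity analysis of BFGS}, preprint, 2024.
\bibitem{RN1} A.~Rodomanov and Y.~Nesterov, \emph{Greedy quasi-Newton methods with explicit superlinear convergence}, SIAM J. Optim., 31 (2021).
\bibitem{RN2} A.~Rodomanov and Y.~Nesterov, \emph{New results on superlinear convergence of classical quasi-Newton methods}, J. Optim. Theory Appl., 188 (2021).
\bibitem{SKKS} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger, \emph{Gaussian process optimization in the bandit setting: no regret and experimental design}, ICML, 2010.
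\bibitem{WFO} S.~Wang, J.~Fadili and P.~Ochs, \emph{Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems}, arXiv:2410.11676.
\bibitem{Win} R.~Winther, \emph{Some superlinear convergence results for the conjugate gradient method}, SIAM J. Numer. Anal., 17 (1980).
\bibitem{Ye} H.~Ye, D.~Lin, X.~Chang and Z.~Zhang, \emph{Towards explicit superlinear convergence rate for SR1}, Math. Program., 199 (2023).
\end{thebibliography}
\end{document}
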